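\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\dive}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Swarm gradient dynamics: the exact range of the functional inequality and the asymptotics of its best constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swarm gradient dynamics replace the Boltzmann entropy of simulated annealing by a general convex entropy. Their analysis rests on an inequality between the penalized cost and its dissipation, which Bolte, Miclo and Villeneuve proved on the circle for one family of entropies and conjectured more widely. We determine exactly which entropies satisfy such an inequality on a compact manifold of dimension $d$. For power-like entropies with exponent $n$ at large densities, the criterion is $n\geq 1-1/d$. For the original family and a generic multi-well objective, we then compute the best constant at low temperature in every dimension, prefactor included. This is a counterpart of the Eyring--Kramers formula. When $d\geq 2$, it does not involve the energy barriers.
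\end{abstract}

\tableofcontents

\section{Introduction}

A method for global non-convex minimization must carry mass out of the wrong wells, and its analysis must say how fast this happens. For simulated annealing, the answer is encoded in the log-Sobolev constant of the Gibbs measure, whose behavior at low temperature is known precisely. This paper obtains the corresponding information for the swarm methods of Bolte, Miclo and Villeneuve \cite{BMV}. The problem to be solved is
\begin{equation}\min_M U,\tag{$\mathcal P$}\end{equation}
where $M$ is a compact Riemannian manifold of dimension $d$, with Riemannian measure $\ell$.

\paragraph{Swarm gradient dynamics}
Given a convex function $\varphi$ and an inverse temperature $\beta$, a probability density $\rho$ is assigned the cost
\[
\U_\beta[\rho]=\beta\int_M U\rho\,d\ell+\int_M\varphi(\rho)\,d\ell .
\]
Letting $\beta$ grow with time in the Monge--Kantorovich gradient flow of this cost gives
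\begin{equation}\label{flow}
\partial_t\rho=\dive\big(\rho\,(\beta_t\na U+\na\varphi'(\rho))\big).
\end{equation}
The basic examples are $\varphi_m(s)=\frac{s^m-1-m(s-1)}{m(m-1)}$ and the limit $\varphi_1(s)=s\ln s-s+1$, which gives simulated annealing. We write $\varphi_{m,n}$ for the function equal to $\varphi_m$ on $[0,1]$ and to $\varphi_n$ on $[1,\infty)$.

\paragraph{The functional inequality}
Let $\I=\U_\beta-\min\U_\beta$, and let $\J$ be the squared norm of the gradient of $\U_\beta$. The convergence theory of \cite{BMV} requires an inequality
\begin{equation}\label{FI}
\J[\rho]\geq c(\beta)\,\Omega(\I[\rho])\qquad\text{for every density }\rho,
\end{equation}
with $c(\beta)>0$ and with $\Omega$ nondecreasing and positive on $(0,\infty)$. The main result there, \cite[Theorem 2]{BMV}, gives \eqref{FI} on the circle for $\varphi=\varphi_{m,2}$, $0<m<1/2$. Its function $\Omega(s)$ equals $s^{3/2}$ near $0$ and is sublinear at infinity, and its constant is of order $\beta^{-3(2-m)/(1-2m)}$. The authors conjecture that \eqref{FI} holds much more generally, and ask under which conditions it does.

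\paragraph{Range of validity and best constant}
Theorem \ref{t:range} answers this question. It gives a necessary and sufficient condition on $\varphi$ and $d$, which concerns large densities only and does not depend on $U$. When the condition holds, $\Omega$ can be taken linear to first order at $0$. For $\varphi_{m,n}$, either $n\geq1-1/d$ and \eqref{FI} holds with $\Omega(s)=s$, or \eqref{FI} fails for every $\Omega$.

Theorem \ref{t:EK} concerns the best constant $c_*(\beta)$ in $\J\geq c_*(\beta)\I$, for the entropies $\varphi_{m,2}$ of \cite{BMV}. Suppose that $U$ is a Morse function with one global minimizer and at least one other local minimizer. We prove that, as $\beta\to\infty$,
\[
c_*(\beta)\sim\kappa\,\beta^{-\frac m{1-m}}\times
\begin{cases}1&\text{if }d=1,\\ 4/\ln\beta&\text{if }d=2,\\ \beta^{-\frac{d-2}{d+2}}&\text{if }d\geq3,\end{cases}
\]
and we identify $\kappa\in(0,\infty)$. The worst case is a droplet of radius about $\beta^{-1/(d+2)}$ in a non-global well, and $\kappa$ is given by its capacity. Section \ref{s:time} draws the consequences for \eqref{flow}.

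\paragraph{Related works}
Le and Miclo \cite{LM} transposed \cite{BMV} to finite sets. Aubert \cite{Aubert} bypasses functional inequalities by adding a control to the drift, and records the extension of \cite{BMV} to higher dimensions as open.

For uniformly convex potentials on $\R^d$, linear inequalities \eqref{FI} are classical: see Otto \cite{Otto}, Carrillo et al.\ \cite{CJMTU}, and Del Pino and Dolbeault \cite{DD}. The exponent $1-1/d$ appears there through McCann's displacement convexity \cite{McCann} and through Sobolev's inequality. Without convexity, Kondratyev and Vorotnikov \cite[Corollary 3.11]{KV} obtain a linear inequality on uniformly integrable families of densities that satisfy a weighted Poincar\'e inequality. Here the densities are unrestricted, and the main issue is precisely whether they can concentrate.

For $\varphi_1$, the exponential order of the best constant goes back to Holley, Kusuoka and Stroock \cite{HKS}, and its prefactor to Menz and Schlichting \cite{MS}. The use of capacities in metastability is due to Bovier et al.\ \cite{BEGK}. Di Ges\`u and Mariani \cite{DM} computed the low-temperature $\Gamma$-expansion of the Fisher information. Our proof of Theorem \ref{t:EK} shares their variational point of view. In those works, however, the cost of leaving a well is paid at a saddle point, whereas here, for $d\geq2$, it is paid near the bottom of the well.

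From \cite{BMV} we borrow the use of $\varphi'(\rho)+\beta U$ as the unknown, and the absorption of the weight $\rho$ into a nonlinear function of this unknown.

\section{Presentation of the problem}

\subsection{Assumptions and stationary densities}

\noindent{\bf Assumption (A).} $M$ is smooth, compact, connected and without boundary, and its metric is scaled so that $\ell(M)=1$. The function $U$ is $C^2$ and $\min U=0$.

\smallskip
\noindent{\bf Assumption (B).} $\varphi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\varphi''>0$, $\varphi'(0)=-\infty$ and $\varphi(1)=\varphi'(1)=0$.

\smallskip
Both are in force throughout. The normalizations lose no generality. Unless otherwise indicated, integrals are over $M$ and with respect to $\ell$. The letters $c,C$ denote positive constants that may change from line to line. Note that $\varphi\geq0$, and that $s\leq C\varphi(s)$ for $s\geq2$.

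Let $\bar k=\varphi'(\infty)\in(0,\infty]$. Let $\psi$ be the inverse of $\varphi'$, extended by $\psi(-\infty)=0$ and by $\psi=\infty$ on $[\bar k,\infty]$. Set
\[
\mu^k=\psi(k-\beta U).
\]
We call $\beta>0$ \emph{regular} if $\int\mu^{k_\beta}=1$ for some $k_\beta<\bar k$. This means that the bounded stationary density $\mu_\beta=\mu^{k_\beta}$ exists, which is the framework of \cite{BMV}. All small $\beta$ are regular. If $\bar k=\infty$, every $\beta$ is regular.

\subsection{Reduced cost and dissipation}

Put $D(s|t)=\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\geq 0$. Differentiation in $g$ shows that
\begin{equation}\label{breg}
D\big(\psi(a+g)\,|\,\psi(a)\big)=\int_0^g s\,\psi'(a+s)\,ds\qquad(a<\bar k,\ a+g<\bar k).
\end{equation}
For regular $\beta$, the reduced cost is $\I[\rho]=\U_\beta[\rho]-\U_\beta[\mu_\beta]=\int D(\rho|\mu_\beta)$. It satisfies
\begin{equation}\label{free}
\I[\rho]\leq\U_\beta[\rho],\qquad \I[\rho]\leq\int D(\rho|\mu^k)\quad\text{for every real }k<\bar k .
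\end{equation}
In the second inequality, the difference between the two sides is $\int D(\mu_\beta|\mu^k)$. This freedom to choose $k$ is the device of Holley and Stroock \cite{HS}. Testing $\U_\beta$ on the uniform density of $\{U<\eta\}$, for arbitrary $\eta>0$, gives
\begin{equation}\label{gap}
\U_\beta[\mu_\beta]=o(\beta)\qquad(\beta\to\infty).
\end{equation}

Define $\Theta(s)=\int_1^s\sqrt t\,\varphi''(t)\,dt$ and
\[
\J[\rho]=\int\big|\na\Theta(\rho)+\beta\sqrt\rho\,\na U\big|^2\quad\text{if }\Theta(\rho)\in H^1(M),
\]
with $\J[\rho]=\infty$ otherwise. If $\rho\in H^1$ is bounded and bounded away from $0$, this is the expression $\int|\na\varphi'(\rho)-\na\varphi'(\mu_\beta)|^2\rho$ of \cite{BMV}.

\begin{lem}[Reduction to smooth densities]\label{l:smooth}
If $\J[\rho]<\infty$, there are smooth positive densities $\rho_j$ with $\J[\rho_j]\to\J[\rho]$ and $\liminf\I[\rho_j]\geq\I[\rho]$.
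\end{lem}

\begin{proof}
We may assume that $\rho$ is not constant. For large $j$, choose $0<a_j<1<b_j$ with $\int(a_j-\rho)_+=\int(\rho-b_j)_+=1/j$. The truncations of $\rho$ to $[a_j,b_j]$ are densities. They converge to $\rho$ in $L^1$, and their images under $\Theta$ converge to $\Theta(\rho)$ in $H^1$. Each truncation is in turn approximated in $H^1$ by means of the heat semigroup, which preserves its mass and its bounds. The values of $\J$ converge at both steps. A diagonal sequence and Fatou's lemma complete the proof.
\end{proof}

\subsection{Sobolev inequalities}

We use the classical inequalities of Poincar\'e, Sobolev and Trudinger \cite{Aubin,Mazya}. There are $C,\alpha>0$ such that every non-constant $F\in H^1(M)$ with median $0$ satisfies $\|F\|_2\leq C\|\na F\|_2$ and
\begin{equation}\label{sob}
\begin{cases}
\|F\|_\infty\leq C\|\na F\|_2&\text{if }d=1,\\
\int\exp\big(\alpha F^2/\|\na F\|_2^2\big)\leq2&\text{if }d=2,\\
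\|F\|_{2^*}\leq C\|\na F\|_2,\quad 2^*=\frac{2d}{d-2},&\text{if }d\geq3.
\end{cases}
\end{equation}
In these three cases respectively, set $\gamma(V)=1$, $\gamma(V)=1/\ln(2/V)$ and $\gamma(V)=V^{1-2/d}$. By Markov's inequality, for such $F$ and for $t\geq0$,
\begin{equation}\label{cap}
\ell(|F|\geq t)\geq V>0\quad\Longrightarrow\quad t^2\gamma(V)\leq C\|\na F\|_2^2 .
\end{equation}
We also use the Faber--Krahn inequality
\begin{equation}\label{FK}
\ell(F\neq0)\leq V\leq1/2\quad\Longrightarrow\quad\|F\|_2\leq CV^{1/d}\|\na F\|_2 .
\end{equation}

\section{The functional inequality on a compact manifold}

\subsection{Main theorem}

The criterion is
\begin{equation}\label{S}
\liminf_{s\to\infty}\ \Theta(s)^2\,\gamma\big(1/\varphi(s)\big)>0.\tag{S}
\end{equation}
It always holds if $d=1$. It means $\ln\varphi=O(\Theta^2)$ at infinity if $d=2$, and $\varphi=O(\Theta^{2^*})$ at infinity if $d\geq3$. Define
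\[
\Omega_1(s)=s,\qquad\Omega_d(s)=\frac{s}{(1+s)^{2/d}}\quad(d\geq2),
\]
and extend these functions to $s=\infty$ by their limits.

\begin{theorem}[Range of validity]\label{t:range}
Assume {\rm(A)} and {\rm(B)}, and let $\beta$ be regular.
\begin{itemize}
\item[(i)] If \eqref{S} holds, there is $c(\beta)>0$ such that $\J[\rho]\geq c(\beta)\,\Omega_d(\I[\rho])$ for every density $\rho$.
\item[(ii)] If \eqref{S} fails, there are positive Lipschitz densities with $\J[\rho_j]\to0$ and $\inf_j\I[\rho_j]>0$. Hence no inequality of the form \eqref{FI} holds.
\end{itemize}
Moreover, if $d\geq2$ and \eqref{S} holds, every $\beta>0$ is regular.
\end{theorem}

\begin{corollary}[Power-like entropies]\label{c:power}
Let $\varphi=\varphi_{m,n}$ with $0<m\leq1$ and $n>0$, and let $\beta$ be regular. If $n\geq1-1/d$, then \eqref{FI} holds with $\Omega(s)=s$. If $n<1-1/d$, it fails for every $\Omega$.
\end{corollary}

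In this section $\beta$ is fixed, and constants may depend on it.

\subsection{Some estimates}

\begin{lem}[No condensation]\label{l:reg}
If $d\geq2$ and \eqref{S} holds, every $\beta$ is regular.
\end{lem}

\begin{proof}
If $\beta$ is not regular, then $\bar k<\infty$ and $\int\mu^{\bar k}\leq1$. For $s\geq1$, the set $\{\mu^{\bar k}>s\}=\{\beta U<\bar k-\varphi'(s)\}$ therefore has measure at most $1/s$. Since $U$ is $C^2$, this set contains a ball of radius $c(\bar k-\varphi'(s))^{1/2}$ around a minimizer. Hence $\bar k-\varphi'(s)\leq Cs^{-2/d}$. Integrating by parts,
\[
\Theta(s)\leq\bar k+\frac12\int_1^s\frac{\bar k-\varphi'(t)}{\sqrt t}\,dt\leq\bar k+C\int_1^st^{-1/2-2/d}\,dt .
\]
So $\Theta$ is bounded above if $d=2$, and $\Theta(s)^{2^*}=o(s)$ if $d\geq3$. As $s\leq C\varphi(s)$ for large $s$, this contradicts \eqref{S}.
\end{proof}

\begin{lem}[Control of large values]\label{l:tail}
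Let $d\geq2$ and assume \eqref{S}, so that $\Theta(\infty)=\infty$. For $K\geq2$, define $K'$ by $\Theta(K')=2\Theta(K)$. There are $C,K_0,\eta>0$ such that, for all $K\geq K_0$ and all smooth positive densities with $\J[\rho]\leq\eta$,
\[
\int_{\{\rho>K'\}}\varphi(\rho)\leq C\J[\rho]+CK^{-2/d}\int_{\{K<\rho\leq K'\}}\rho .
\]
\end{lem}

\begin{proof}
Constants in this proof do not depend on $K$. Set
\[
z=(\Theta(\rho)-\Theta(K))_+,\qquad X=\|\na z\|_2^2,\qquad Y=\int_{\{\rho>K\}}\rho\leq1.
\]
The function $Z=\int_K^{\max(\rho,K)}s\varphi''(s)\,ds$ satisfies $\na Z=\sqrt\rho\,\na z$ and $0\leq Z\leq\sqrt\rho\,z$. Expand the square in $\J$ on $\{\rho>K\}$, integrate by parts, and use \eqref{FK} with $V=1/K$:
\[
X\leq\J+2\beta\int Z\Delta U\leq\J+C\|z\|_2Y^{1/2}\leq\J+CK^{-1/d}X^{1/2}Y^{1/2}.
\]
Thus $X\leq2\J+CK^{-2/d}Y$. In particular, $X$ is as small as we wish if $K_0$ is large and $\eta$ is small.

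On $\{\rho>K'\}$ we have $\Theta(\rho)\leq2z$ and $z\geq\Theta(2)$. If $d\geq3$, condition \eqref{S} gives $\varphi(\rho)\leq Cz^{2^*}$ there, and $\int z^{2^*}\leq CX^{2^*/2}\leq CX$. If $d=2$, it gives $\varphi(\rho)\leq C(e^{Az^2}-1)$ there, for some constant $A$. When $0<X\leq\alpha/A$, convexity yields $e^{Az^2}-1\leq(AX/\alpha)e^{\alpha z^2/X}$, and \eqref{sob} applies. In both cases,
\[
\int_{\{\rho>K'\}}\varphi(\rho)\leq CX\leq C\J+CK^{-2/d}Y .
\]
Since $\rho\leq C\varphi(\rho)$ on $\{\rho>K'\}$, the contribution of this set to $Y$ is absorbed into the left-hand side when $K_0$ is large.
\end{proof}

\begin{lem}[Small dissipation]\label{l:small}
Assume \eqref{S} and let $\beta$ be regular. If $\rho_j$ are smooth positive densities with $\J[\rho_j]\to0$, then $\I[\rho_j]=O(\J[\rho_j])$ along a subsequence.
\end{lem}

\begin{proof}
Set $W_j=\varphi'(\rho_j)+\beta U$, so that $\J[\rho_j]=\int\rho_j|\na W_j|^2$. For every $L$,
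\begin{equation}\label{trunc}
\int_{\{W_j\geq-L\}}|\na W_j|^2\leq\frac{\J[\rho_j]}{\psi(-L-\beta\max U)} .
\end{equation}
Fix $\delta>0$ with $k_\beta+2\delta<\bar k$.

Suppose $d=1$. The function $W_j-k_\beta$ has a zero, because $\int(\rho_j-\mu_\beta)=0$. By \eqref{trunc}, $\min(|W_j-k_\beta|,\delta)^2\leq C\J[\rho_j]$ everywhere. For large $j$ the truncation at $\delta$ is therefore inactive, and \eqref{breg} gives the result.

Suppose $d\geq2$. Let $k_j$ be a median of $W_j$, and extract a subsequence so that $k_j\to k\in[-\infty,\infty]$. Apply \eqref{trunc} and Poincar\'e's inequality to the truncations of $W_j$ to $[-L,L]$, for all integers $L$. After a further extraction, $W_j\to k$ a.e., so $\rho_j\to\mu^k$ a.e. Lemma \ref{l:tail} gives
\[
\limsup_j\int_{\{\rho_j>K'\}}\rho_j\leq CK^{-2/d}\qquad(K\geq K_0),
\]
so the sequence is uniformly integrable. Hence $\int\mu^k=1$, which forces $k=k_\beta$.

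Now fix $K\geq\max(K_0,\psi(k_\beta+2\delta))$, and take $j$ so large that $|k_j-k_\beta|<\delta$. By \eqref{trunc} and Poincar\'e's inequality, $F=\min(|W_j-k_j|,\delta)$ satisfies $\int F^2\leq C\J[\rho_j]$. On $\{F<\delta\}$ we have $\rho_j\leq K$, and $D(\rho_j|\mu^{k_j})\leq CF^2$ by \eqref{breg}. The set $\{F=\delta\}$ has measure at most $C\J[\rho_j]$, and on it $D(\rho_j|\mu^{k_j})\leq C(1+\varphi(\rho_j))$. By \eqref{free} and Lemma \ref{l:tail},
\[
\I[\rho_j]\leq C\J[\rho_j]+C\int_{\{\rho_j>K'\}}\varphi(\rho_j)\leq C\J[\rho_j]+C\ell(F=\delta)\leq C\J[\rho_j].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:range} and its corollary}

The last assertion of the theorem is Lemma \ref{l:reg}.

\paragraph{Sufficiency}
By Lemma \ref{l:smooth}, it is enough to consider smooth positive densities. The function $z=(\Theta(\rho)-\Theta(2))_+$ has median $0$ and satisfies $\|\na z\|_2^2\leq C(1+\J)$. We claim that
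\begin{equation}\label{defect}
\Omega_d(\I)\leq C(1+\J).
\end{equation}
If $d=1$, then $\varphi(s)\leq s\varphi'(s)\leq s\Theta(s)$ for $s\geq1$, so \eqref{free} gives $\I\leq C+\|z\|_\infty$. If $d=2$, then $\Omega_2\leq1$. If $d\geq3$, then $\I\leq C+C\int z^{2^*}$ and $\Omega_d(\I)\leq\I^{2/2^*}$. In each case \eqref{defect} follows, using \eqref{sob}.

If (i) were false, there would be a sequence with $\I>0$ and $\J/\Omega_d(\I)\to0$. Then $\J\to0$ by \eqref{defect}, and $\J/\I\to0$ because $\Omega_d(s)\leq s$. This contradicts Lemma \ref{l:small}.

\paragraph{Necessity}
If \eqref{S} fails, then $d\geq2$ and $\Theta(s_j)^2\gamma(1/\varphi(s_j))\to0$ for some $s_j\to\infty$. We add a peak of height $s_j$ to a stationary profile.

Use normal coordinates at a minimizer of $U$. For small $t$, let $e_t$ equal $1$ on the ball $B(t)$, vanish outside $B(\sqrt t)$, and be the Euclidean harmonic interpolation in between. Then $\|\na e_t\|_2^2\leq C\gamma(t^d)$. Choose $k_-<k_\beta$ with $\int\mu^{k_-}=1/2$, and let $a=\min\mu^{k_-}>0$. For a small fixed $\eta>0$, define $u_j$ and $t_j$ by
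\[
\Theta(u_j)=(1-e_{t_j})\Theta(a)+e_{t_j}\Theta(s_j),\qquad\int_{B_j}\varphi(u_j)=\eta,\qquad B_j=B(\sqrt{t_j}).
\]
As a function of $t_j$, the integral is continuous, tends to $0$ at $0$, and is at least $\varphi(s_j)\ell(B(t_j))$. So $t_j$ exists for large $j$, and $t_j^d\leq C/\varphi(s_j)$. Consequently $\ell(B_j)\to0$ and $\|\na\Theta(u_j)\|_2\to0$.

For small $\eta$ and large $j$, we have $\int_{B_j}u_j\leq2\ell(B_j)+C\eta\leq1/2$. The mass of $\max(\mu^k,u_j)$ is then at most $1$ for $k=k_-$ and at least $1$ for $k=k_\beta$. An intermediate $k$ gives a density $\rho_j=\max(\mu^k,u_j)$. The integrand of $\J$ vanishes a.e.\ on $\{\rho_j=\mu^k\}$, a set containing $M\setminus B_j$. Hence
\[
\J[\rho_j]\leq2\|\na\Theta(u_j)\|_2^2+2\beta^2\sup_{B_j}|\na U|^2\longrightarrow0 .
\]
On the other hand $\varphi'(\mu_\beta)\leq k_\beta<\bar k=\lim_{s\to\infty}\varphi(s)/s$, so $D(s|\mu_\beta)\geq c\varphi(s)-C$ for all $s\geq0$. Since $\varphi(\rho_j)\geq\varphi(u_j)-\varphi(0)$, we get $\I[\rho_j]\geq c\eta-C\ell(B_j)$. This proves (ii).\qed

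\paragraph{Proof of Corollary \ref{c:power}}
The case $d=1$ is contained in the theorem, so let $d\geq2$. At infinity, $\varphi$ is of order $s$, $s\ln s$ or $s^n$ according as $n<1$, $n=1$ or $n>1$. Likewise $\Theta$ is of order $1$, $\ln s$ or $s^{n-1/2}$ according as $n<1/2$, $n=1/2$ or $n>1/2$. Hence \eqref{S} is equivalent to $n\geq1-1/d$.

To replace $\Omega_d$ by the identity, it suffices to show that $\I\leq C(1+\J)$. If $n<1$, then $\I$ is bounded. If $n\geq1$, then $\varphi(\rho)\leq C+C\rho^{1/d}z^2$, with $z$ as in the proof of sufficiency. The inequalities of H\"older and Sobolev give $\int\rho^{1/d}z^2\leq\|z\|^2_{2d/(d-1)}\leq C(1+\J)$.\qed

\section{The best constant at low temperature}

\subsection{Main theorem}

In this section $\varphi=\varphi_{m,2}$ with $0<m<1/2$, as in \cite{BMV}. Set
\[
p=\frac1{1-m}\in(1,2),\qquad q=1-\frac p2\in(0,\tfrac12).
\]
Then $\psi(s)=(1-s/p)^{-p}$ for $s\leq0$, and $\psi(s)=1+s$ for $s\geq0$. Let $c_*(\beta)$ be the largest constant such that $\J[\rho]\geq c_*(\beta)\I[\rho]$ for all densities.

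\smallskip
\noindent{\bf Assumption (C).} All critical points of $U$ are nondegenerate, and $U$ has a unique global minimizer $x_0$.

\smallskip
This holds on an open dense set of $C^2$ functions. Let $x_1,\dots,x_N$ be the other local minimizers. For $0\leq i\leq N$, identify $T_{x_i}M$ isometrically with $\R^d$ and set
\[
h_i=U(x_i),\qquad Q_i(y)=\tfrac12\operatorname{Hess}U(x_i)(y,y),\qquad O_i=\{Q_i<b_i\},
\]
where $b_i$ is determined by $\int_{\R^d}(b_i-Q_i)_+\,dy=1$. Explicitly,
\[
(2b_i)^{1+d/2}=\frac{d+2}{\omega_d}\sqrt{\det\operatorname{Hess}U(x_i)},
\]
where $\omega_d$ is the volume of the unit ball. For $d\geq3$, the Newtonian capacity of the ellipsoid $O_i$ is
\[
\Capa(O_i)=\inf\Big\{\int_{\R^d}|\na e|^2dy:\ e\in L^{2^*},\ \na e\in L^2,\ e=1\text{ a.e.\ on }O_i\Big\}.
\]
By truncation, dilation, cut-off and mollification, the infimum may be restricted to compactly supported Lipschitz functions with values in $[0,1]$. For $1\leq i\leq N$, define
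\[
\kappa_i=\begin{cases}
\displaystyle p^p\inf\Big\{\int\frac{|w'|^2}{(U-w)^p}:\ w\in H^1(M),\ w\leq U,\ w(x_i)=h_i\Big\}&\text{if }d=1,\\[3mm]
2\pi\,p^pq^{-2}h_i^{2q}&\text{if }d=2,\\[1mm]
\Capa(O_i)\,p^pq^{-2}h_i^{2q}&\text{if }d\geq3,
\end{cases}
\]
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. In dimension one, $\kappa_i>0$ because $w$ must descend from $h_i$ to $0$. It is finite because one can take $w$ smooth, constant near $x_i$, and smaller than $U$ except at $x_i$. Finally, set
\[
r=\beta^{-\frac1{d+2}},\qquad
\eps=\eps_\beta=\begin{cases}1&\text{if }d=1,\\ 1/\ln(1/r)&\text{if }d=2,\\ r^{d-2}&\text{if }d\geq3.\end{cases}
\]

\begin{theorem}[An Eyring--Kramers formula for swarms]\label{t:EK}
Assume {\rm(A)} and {\rm(C)}, and let $\varphi=\varphi_{m,2}$ with $0<m<1/2$. Then
\[
\lim_{\beta\to\infty}\frac{c_*(\beta)}{\beta^{-m/(1-m)}\,\eps_\beta}=\kappa:=\min_{1\leq i\leq N}\frac{\kappa_i}{h_i},
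\]
with $\kappa=\infty$ if $N=0$.
\end{theorem}

\begin{remark}[On constants]
For $d\geq2$, the number $\kappa$ depends only on the values and Hessians of $U$ at its local minimizers. On the circle with $m=1/4$, the constant of \cite{BMV} is of order $\beta^{-21/2}$. Under (C) with $N\geq1$, the best constant is of order $\beta^{-1/3}$, and this is for the stronger choice $\Omega(s)=s$.
\end{remark}

\begin{remark}[Scope]
Degenerate critical points and multiple global minimizers are covered by Theorem \ref{t:range}, but not by Theorem \ref{t:EK}. The constant in Theorem \ref{t:range} comes from a compactness argument and is not explicit.
\end{remark}

\subsection{Some estimates}

From now on, constants do not depend on $\beta$ or $\rho$. To a smooth positive density we associate
\[
v=\frac{\varphi'(\rho)}\beta,\qquad w=U+v,\qquad E=\beta^{p-2}\J=\int\beta^p\rho\,|\na w|^2 .
\]
The form of $\psi$ gives
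\begin{equation}\label{weight}
\rho=\min(\rho,1)+\beta v_+,\qquad \beta^p\rho=p^p(p/\beta-v)^{-p}\quad\text{on }\{v\leq0\}.
\end{equation}
Since $\rho$ increases with $v$, it follows that
\begin{equation}\label{W}
\int_{\{v>0\}}|\na w|^2\leq\beta^{-p}E,\qquad\int_{\{v\geq-s\}}|\na w|^2\leq Cs^pE\quad(s\geq1/\beta).
\end{equation}
For any $C^2$ function $\widehat U$ and $z=(w-\widehat U)_+$, an integration by parts gives
\begin{equation}\label{id}
\int_{\{z>0\}}\big(|\na z|^2+|\na\widehat U|^2\big)=\int_{\{z>0\}}|\na w|^2+2\int z\,\Delta\widehat U .
\end{equation}

The ratio to be minimized is
\begin{equation}\label{ratio}
\frac{\J}{\beta^{1-p}\eps\,\I}=\frac{E/\eps}{\I/\beta}.
\end{equation}
A \emph{competing sequence} is a sequence of pairs $(\beta,\rho)$, with $\beta\to\infty$, $\rho$ smooth and positive and $\I[\rho]>0$, along which \eqref{ratio} is bounded. We omit its index. The next three lemmas show that such a sequence splits into droplets, that each droplet in a non-global well has a cost, and that there is at least one such droplet.

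\paragraph{The shape of competing densities}

\begin{lem}[Droplets]\label{l:drop}
Along a competing sequence, $E=O(\eps)$ and $\ell(v>0)=O(r^d)$. After extraction, there are $a_0,\dots,a_N\geq0$ with sum $1$ such that:
\begin{itemize}
\item[(i)] $\limsup\I/\beta\leq\sum_ia_ih_i$;
\item[(ii)] if $a_i>0$, then for a.e.\ $y\in a_i^{1/(d+2)}O_i$, the point $\exp_{x_i}(ry)$ eventually lies in $\{v>0\}$, and
\[
r^{-2}\big(w(\exp_{x_i}(ry))-h_i\big)\to a_i^{2/(d+2)}b_i .
\]
\end{itemize}
\end{lem}

\begin{proof}
\emph{A priori bounds.} Fix $A\geq0$ and apply \eqref{id} with $\widehat U=U-A/\beta$. Since $\int v_+\leq1/\beta$, and $\rho\geq\psi(-A)$ on $\{\beta v>-A\}$, we get
\begin{equation}\label{apriori}
\int_{\{\beta v>-A\}}\big(|\na v|^2+|\na U|^2\big)\leq C_A\big(\beta^{-2}\J+\beta^{-1}\big).
\end{equation}
We have $\varphi(\rho)\leq\varphi(0)+\beta^2v_+^2$. So \eqref{free}, Poincar\'e's inequality and \eqref{apriori} with $A=0$ give $\I\leq C\beta+C\J$. Along a competing sequence $\J=o(\I)$, because $p>1$. Therefore
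\[
\I=O(\beta),\qquad\J=o(\beta),\qquad E=O(\eps),
\]
and the right-hand side of \eqref{apriori} is $O(1/\beta)=O(r^{d+2})$. Since $\na U\neq0$ a.e., we deduce that $\ell(\rho>\psi(-A))\to0$ for every $A$. Hence $\int\min(\rho,1)\to0$.

Let $\mathcal N_L$ be the $Lr$-neighborhood of the finite set of critical points. Outside it, $|\na U|\geq cLr$ by (C). So $\ell(\{v>0\}\setminus\mathcal N_L)\leq Cr^d/L^2$, and in particular $\ell(v>0)\leq Cr^d$. By \eqref{FK} and the Cauchy--Schwarz inequality,
\begin{equation}\label{tight}
\int v_+^2\leq Cr^{d+4},\qquad\beta\int_{M\setminus\mathcal N_L}v_+\leq\frac CL,\qquad\frac1\beta\int\varphi(\rho)\to0 .
\end{equation}

\emph{Blow-up.} At a critical point $x$, set
\[
P_\beta(y)=r^{-2}v_+(\exp_x(ry)),\qquad Q_\beta(y)=r^{-2}\big(U(\exp_x(ry))-U(x)\big).
\]
Then $Q_\beta$ converges in $C^1_{\rm loc}$ to $Q(y)=\frac12\operatorname{Hess}U(x)(y,y)$. By \eqref{apriori} and \eqref{tight}, a subsequence of $P_\beta$ converges weakly in $H^1_{\rm loc}$, strongly in $L^2_{\rm loc}$ and a.e. Its limit $P\geq0$ satisfies $\int_{\R^d}P\,dy\leq1$. On any fixed ball $B\subset\R^d$,
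\[
\int_{B\cap\{P_\beta>0\}}|\na(P_\beta+Q_\beta)|^2dy\leq Cr^{-d-2}\int_{\{v>0\}}|\na w|^2\leq C\J/\beta\to0 .
\]
Passing to the limit in the product $P_\beta\na(P_\beta+Q_\beta)$ gives $P\,\na(P+Q)=0$. Thus $\na P=-\mathbf 1_{\{P>0\}}\na Q$ a.e., and $P$ is locally Lipschitz.

On a connected component of the open set $\{P>0\}$, we have $P=b-Q$ for some constant $b$. As $P$ vanishes on its boundary, this component is also a component of $\{Q<b\}$. If $Q$ has a negative eigenvalue, any component of $\{Q<b\}$ contains a half-cylinder along which $Q\to-\infty$. This is incompatible with $P\in L^1$, so $P=0$ in that case. Otherwise $x=x_i$ for some $i$. Each nonempty set $\{Q_i<b\}$ is connected and contains $0$, so $P=(b-Q_i)_+$ for a single $b\geq0$. With $a_i=\int_{\R^d}P\,dy$, scaling gives $b=a_i^{2/(d+2)}b_i$. The a.e.\ convergence now yields (ii).

Finally, \eqref{weight}, \eqref{tight} and $\int\min(\rho,1)\to0$ show that $\sum a_i=1$ and that $\rho\,\ell$ converges weakly to $\sum a_i\delta_{x_i}$. Then (i) follows from $\I\leq\U_\beta[\rho]$ and \eqref{tight}.
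\end{proof}

\paragraph{A lower bound for the dissipation}

\begin{lem}[Cost of the droplets]\label{l:cost}
Along the subsequence of Lemma \ref{l:drop}, $\liminf E/\eps\geq\sum_{i\geq1}a_i\kappa_i$.
\end{lem}

\begin{proof}
Extract further so that $E/\eps$ converges to its lower limit.

\emph{Dimension one.} By \eqref{weight}, $\beta^p\rho\geq c(1+w_-)^{-p}$. The map $\Phi(t)=\int_0^t(1+s_-)^{-p/2}ds$ is a diffeomorphism of $\R$, since $p<2$. We have $\|\Phi(w)'\|_2^2\leq CE\leq C$, and $w=U$ at a point where $\rho=1$. So $w$ is bounded in $L^\infty$, and then in $H^1$. Let $w_\infty$ be a uniform and weak $H^1$ limit point. Lemma \ref{l:drop} gives $w_\infty\leq U$, and $w_\infty(x_i)=h_i$ whenever $a_i>0$.

For each $\eta>0$, eventually $\beta^p\rho\geq p^p(U-w_\infty+\eta)^{-p}$. Use weak lower semicontinuity and then let $\eta\downarrow0$. This gives $\lim E\geq\kappa_i$ for each $i\geq1$ with $a_i>0$, which suffices because $\sum a_i=1$.

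\emph{Dimension at least two.} By \eqref{W}, $\|\na w_+\|_2^2\leq CE\to0$. So $w_+$ is asymptotically constant in $L^2$. For any $\eta>0$, it is smaller than $\eta$ on $\{U<\eta\}\setminus\{v>0\}$, whose measure stays bounded below. Hence $w_+\to0$ in $L^2$.

Fix $i\geq1$ with $a_i>0$, and $\eta\in(0,h_i)$. Let $B=B(x_i,s)$ be so small that $h_i\leq U\leq h_i+\eta$ on $B$, and that normal coordinates change Dirichlet integrals on $B$ by a factor at most $1+\eta$. We take these balls disjoint for different $i$. Let $\hat w$ be the truncation of $w$ to $[\eta,h_i]$, and define on $B$
\[
G=\int_\eta^{\hat w}(h_i+2\eta-t)^{-p/2}dt,\qquad G_\eta=\frac{(h_i+\eta)^q-(2\eta)^q}q .
\]
Then $0\leq G\leq G_\eta$, with $G=G_\eta$ on $B\cap\{v>0\}$. Also $G=0$ outside a set whose measure tends to $0$. When $p/\beta\leq\eta$, \eqref{weight} gives
\begin{equation}\label{G}
p^p\int_B|\na G|^2\leq\int_B\beta^p\rho\,|\na w|^2 .
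\end{equation}

If $d\geq3$, Sobolev's inequality on $B$ gives $\|G\|^2_{L^{2^*}(B)}\leq CE\leq Cr^{d-2}$. So the functions $y\mapsto G(\exp_{x_i}(ry))$, defined on balls exhausting $\R^d$, are bounded in $L^{2^*}$, and their gradients are bounded in $L^2$. By Lemma \ref{l:drop}(ii), any weak limit point equals $G_\eta$ a.e.\ on $a_i^{1/(d+2)}O_i$. Therefore
\[
\liminf\ \eps^{-1}\int_B|\na G|^2\geq G_\eta^2\,a_i^{\frac{d-2}{d+2}}\Capa(O_i)\geq G_\eta^2\,a_i\Capa(O_i).
\]

If $d=2$, let $\bar G(t)$ be the angular mean of $G$ at distance $t$ from $x_i$. By Lemma \ref{l:drop}(ii) and Fubini's theorem, $\bar G(\theta r)\to G_\eta$ for some fixed $\theta>0$. There are also radii $t_\beta\in[s/2,s)$ with $\bar G(t_\beta)\to0$. By the Cauchy--Schwarz inequality,
\[
(1+\eta)\int_B|\na G|^2\geq2\pi\int_{\theta r}^{t_\beta}\bar G'(t)^2\,t\,dt\geq\frac{2\pi(G_\eta-o(1))^2}{\ln(s/(\theta r))}=(2\pi G_\eta^2-o(1))\,\eps .
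\]

In both cases, sum \eqref{G} over the balls and let $\eta\downarrow0$.
\end{proof}

\paragraph{An upper bound for the reduced cost}
The preceding lemmas give no information on \eqref{ratio} when $a_0=1$, since its numerator and denominator then both tend to $0$. To exclude this case, we need estimates without additive errors.

\begin{lem}[The global well does not compete]\label{l:global}
In Lemma \ref{l:drop}, necessarily $a_0<1$.
\end{lem}

\begin{proof}
Suppose $a_0=1$, and put $R=E/\eps$. Then $\I/\beta\to0$, and $R\to0$ because \eqref{ratio} is bounded. We prove that $\I/\beta=o(R)$, which contradicts that boundedness. Note that $E\leq R$ and $r^{2-d}E\leq R$ for large $\beta$.

Use polar coordinates at $x_0$, with radius $t$. Fix $t_*>0$ such that $ct^2\leq U\leq Ct^2$ and $\partial_tU\geq ct$ on $B(x_0,t_*)$. By uniqueness of the global minimizer, there is $\delta>0$ with $\{U\leq\delta\}\subset B(x_0,t_*)$.

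Fix $\theta>0$ such that $Q_0(y)\leq b_0/2$ for $|y|\leq\theta$. Let $k$ be a median of $w$ on $B_0=B(x_0,\theta r)$. By Lemma \ref{l:drop}(ii), $k/r^2\to b_0$, so eventually $0\leq U<k$ on $B_0$. Set
\[
f=w-k,\qquad\nu=\psi(\beta(k-U)),\qquad\mathcal D=\beta^{-1}D(\rho|\nu)=\beta\int_0^fs\,\psi'\big(\beta(k+s-U)\big)\,ds .
\]
By \eqref{free}, it suffices to prove that $\int\mathcal D=o(R)$.

Both $f_+$ and $\min(f_-,1)$ vanish on half of $B_0$, and their Dirichlet integrals are at most $CE$ by \eqref{W}. Since $\gamma(cr^d)\geq c'\eps$, inequality \eqref{cap} bounds the squares of their medians on $M$ by $CR$. Poincar\'e's inequality then gives
\begin{equation}\label{L2}
\int\max(f,-1)^2\leq CR .
\end{equation}

Let $\sigma=\max(r^2,\beta^{-1/2})$. Thus $\sigma=\beta^{-1/2}$ if $d=1$, and $\sigma=r^2$ if $d\geq2$. Fix $L$ such that $k+2\sigma\leq L\sigma$, and split $M$ into
\begin{align*}
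M_1&=\{U\leq2L\sigma\},& M_2&=\{U>2L\sigma,\ v\leq-\sigma\},\\
M_3&=\{2L\sigma<U\leq\delta,\ v>-\sigma\},& M_4&=\{U>\delta,\ v>-\sigma\}.
\end{align*}
On $M_3\cup M_4$ we have $f>0$, and hence
\begin{equation}\label{D34}
\mathcal D\leq f\rho\leq(U+v_+)\rho .
\end{equation}

\emph{The bottom of the well, $M_1$.} Since $\psi'\leq1$, we have $\mathcal D\leq\beta f^2$. Where $f<0$, we also have
\[
\beta\mathcal D\leq D(0|\nu)\leq\varphi(0)+\beta k(1+\beta k)\leq C\beta^2\sigma^2.
\]
Hence $\mathcal D\leq C\beta\max(f,-\sigma)^2$. The set $M_1$ lies in a ball $B_1\supset B_0$ centered at $x_0$, of radius $C\sqrt\sigma$. On $B_1\cap\{f>-\sigma\}$ we have $v\geq-C\sigma$.

Poincar\'e's inequality on $B_1$ applies to $f_+$ and to $\min(f_-,\sigma)$, with constant $C\sigma$. Indeed, these functions vanish on a fixed proportion of $B_1$ if $d\geq2$, and a single zero suffices if $d=1$. By \eqref{W},
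\[
\int_{M_1}\mathcal D\leq C\beta\sigma^{1+p}E .
\]
The factor $\beta\sigma^{1+p}$ equals $\beta^{(1-p)/2}$ if $d=1$, and $r^{2p-2}r^{2-d}$ if $d\geq2$. So this term is $o(R)$.

\emph{The dilute region, $M_2$.} Here $k-U$ and $w-U$ are both at most $-\sigma$. Therefore
\[
\mathcal D\leq C\beta(\beta\sigma)^{-p-1}f^2\leq C\beta^{(1-p)/2}f^2.
\]
Where $f<-1$, we use instead $\mathcal D\leq D(0|\nu)/\beta\leq\varphi(0)/\beta$, which holds because $\nu\leq1$. By \eqref{L2}, $\int_{M_2}\mathcal D=o(R)$.

\emph{The slopes of the well, $M_3$.} Set
\[
\widetilde U=\max(U,\tfrac12U+L\sigma),\quad\tilde v=w-\widetilde U,\quad\zeta(s)=\psi(\beta s)\mathbf 1_{\{s>-\sigma\}},\quad Z(s)=\int_{-\infty}^s\zeta(u)\,du .
\]
On $B(x_0,t_*)$ we have $\zeta(\tilde v)\leq\rho$ and $\partial_t\widetilde U\geq ct$. Along each ray, for a.e.\ $t$,
\[
\partial_t\big(Z(\tilde v)\big)+\zeta(\tilde v)\,\partial_t\widetilde U=\zeta(\tilde v)\,\partial_tw\leq\frac12\zeta(\tilde v)\,\partial_t\widetilde U+\frac{\rho|\na w|^2}{2\,\partial_t\widetilde U}.
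\]
Integrating from a radius $t_0\in[\theta r/2,\theta r]$ gives
\[
\sup_{[t_0,t_*]}Z(\tilde v)+\int_{t_0}^{t_*}t\,\zeta(\tilde v)\,dt\leq CZ(\tilde v(t_0))+\frac Cr\int_{t_0}^{t_*}\rho|\na w|^2dt .
\]
The set $M_3$ does not meet $B_0$. On $M_3$ we have $\tilde v=v$, $\rho=\zeta(v)$ and $v_+\rho\leq2Z(v)$. So \eqref{D34} gives $\mathcal D\leq Ct\,\zeta(\tilde v)+2Z(\tilde v)$ there.

Now integrate over the directions and average over $t_0$. The polar Jacobian lies between $cr^{d-1}$ and $C$ on $[\theta r/2,t_*]$, so
\[
\int_{M_3}\mathcal D\leq Cr^{-d}\Big(\int_{B_0}Z(\tilde v)+\beta^{-p}E\Big).
\]
Since $\widetilde U\geq k+2\sigma$, we have $\tilde v\leq f-2\sigma$. Where $Z(\tilde v)\neq0$, it follows that $f>\sigma\geq1/\beta$, and that $Z(\tilde v)\leq f(1+\beta f)\leq2\beta f^2$. On $B_0$, the inequality $f>0$ implies $v>0$. Poincar\'e's inequality on $B_0$ and the first bound in \eqref{W} thus give $\int_{B_0}f_+^2\leq Cr^2\beta^{-p}E$. As $\beta r^2\geq1$, we obtain
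\[
\int_{M_3}\mathcal D\leq C\beta^{1-p}r^{2-d}E=o(R).
\]

\emph{The distant droplets, $M_4$.} For large $\beta$, this set lies in $\{w>\delta/2\}$. Let $V=\ell(w>\delta/2)$. Both $k$ and the median of $f_+$ tend to $0$, so \eqref{cap} gives either $V=0$ or $\gamma(V)\leq CE=C\eps R$. We claim that
\begin{equation}\label{vol}
V+\beta V^{1+2/d}=o(R).
\end{equation}
If $d=1$, then $V=0$ eventually. If $d=2$, then $V\leq2e^{-c/E}=o(E)$, and $\beta V\to0$ because $E\ln\beta=4R\to0$. If $d\geq3$, then $V\leq Cr^dR^{d/(d-2)}$, so $\beta V^{1+2/d}\leq CR^{(d+2)/(d-2)}$. This proves \eqref{vol}.

Fix a $C^2$ function $\widehat U\geq\max(U,\delta/2)$ that equals $U$ on $\{U\geq\delta\}$, and let $z=(w-\widehat U)_+$. The set $\{z>0\}$ lies in $\{v>0\}$ and has measure at most $V$. By \eqref{id}, \eqref{W} and \eqref{FK},
\[
\|\na z\|_2^2\leq\beta^{-p}E+C\int z,\qquad\int z\leq CV^{\frac12+\frac1d}\|\na z\|_2,\qquad\int z^2\leq C\|\na z\|_2^2 .
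\]
Young's inequality gives $\int(z+z^2)\leq C(\beta^{-p}E+V^{1+2/d})$. On $M_4$ we have $v_+=z$ and $\rho\leq1+\beta z$. By \eqref{D34} and \eqref{vol},
\[
\int_{M_4}\mathcal D\leq CV+C\beta\int(z+z^2)\leq C\big(V+\beta^{1-p}E+\beta V^{1+2/d}\big)=o(R).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:EK}}

\paragraph{Lower bound}
Let $\lambda=\liminf c_*(\beta)/(\beta^{1-p}\eps)$. There is nothing to prove if $\lambda=\infty$. Otherwise, Lemma \ref{l:smooth} provides a competing sequence along which \eqref{ratio} tends to $\lambda$. By Lemma \ref{l:global}, $N\geq1$ and $\sum_{i\geq1}a_ih_i>0$. Lemmas \ref{l:drop} and \ref{l:cost} then give
\[
\lambda\geq\frac{\sum_{i\geq1}a_i\kappa_i}{\sum_{i\geq1}a_ih_i}\geq\kappa .
\]
This also settles the case $N=0$.

\paragraph{Upper bound}
Fix $i\geq1$ and $\eta>0$. Let $B$ be a small ball around $x_i$, on which $U-h_i\geq c\operatorname{dist}(\cdot,x_i)^2$. We shall construct bounded functions $w^0\in H^1(M)$, possibly depending on $\beta$, such that for large $\beta$
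\begin{equation}\label{w0}
w^0=h_i\ \text{ on }\exp_{x_i}\big((1+\eta)rO_i\big),\qquad w^0\leq h_i\ \text{ on }B,\qquad w^0\leq U-\eta\ \text{ off }B .
\end{equation}
Given $w^0$, set $w=w^0+\tau$ and $\rho=\psi(\beta(w-U))$, where the constant $\tau$ is chosen so that $\int\rho=1$.

To locate $\tau$, try $\tau=br^2$ with $0<b<(1+\eta)^2b_i$. For large $\beta$, \eqref{w0} gives $v_+=(h_i+br^2-U)_+\mathbf 1_B$. Moreover $\min(\rho,1)\to0$ at every point other than $x_i$. The mass therefore tends to $\int_{\R^d}(b-Q_i)_+\,dy$. By monotonicity, the normalizing constant satisfies $\tau/r^2\to b_i$, and $\rho\,\ell$ converges weakly to $\delta_{x_i}$. In view of \eqref{gap},
\[
\liminf\I/\beta\geq h_i .
\]
It remains to choose $w^0$ so that $\limsup E/\eps$ exceeds $\kappa_i$ by as little as we wish.

\emph{Dimension at least two.} Take a Lipschitz function $e$ with values in $[0,1]$, equal to $1$ on $\exp_{x_i}((1+\eta)rO_i)$ and to $0$ off $B$. Set
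\[
w^0=h_i-u,\qquad u=(h_i+\eta)(1-e)^{1/q}.
\]
Then \eqref{w0} holds. On $B\cap\{e<1\}$ we have $U\geq h_i+\tau$ for large $\beta$, so $v\leq-u$ there. By \eqref{weight},
\[
E\leq p^p\int_{\{u>0\}}u^{-p}|\na u|^2=p^pq^{-2}(h_i+\eta)^{2q}\int|\na e|^2 .
\]
If $d\geq3$, take a compactly supported near-minimizer for $\Capa(O_i)$ and dilate it by the factor $(1+\eta)r$. This gives $\limsup\eps^{-1}\int|\na e|^2\leq(1+\eta)^{d-1}\Capa(O_i)$. If $d=2$, take the logarithmic cut-off between $B(x_i,Cr)$ and $\partial B$. For $B$ small enough, this gives $\limsup\eps^{-1}\int|\na e|^2\leq2\pi(1+\eta)$. Now let $\eta\downarrow0$.

\emph{Dimension one.} Let $w^*$ be admissible in the definition of $\kappa_i$, with
\[
\kappa^*=p^p\int|(w^*)'|^2(U-w^*)^{-p}<\infty.
\]
We first make it constant near $x_i$. Take $x_i$ as origin, and fix $s_0$ such that $U$ is monotone on $[-s_0,0]$ and on $[0,s_0]$. For small $s$, let $B=(-s,s)$ and
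\[
T(x)=\operatorname{sgn}(x)\,\frac{s_0(|x|-s)_+}{s_0-s}\quad\text{for }|x|\leq s_0,\qquad T(x)=x\quad\text{elsewhere}.
\]
Then $U\circ T\leq U$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[-s/2,s/2]$ and to $1$ off $B$. The function $w^0=w^*\circ T-\eta\chi$ satisfies \eqref{w0}. It is constant on $[-s/2,s/2]$, and $U-w^0$ is bounded below by a positive constant elsewhere. By \eqref{weight} and a change of variables,
\[
\lim E=p^p\int\frac{|(w^0)'|^2}{(U-w^0)^p}\leq\frac{s_0}{s_0-s}\,\kappa^*+C_s\eta^2 .
\]
Let $\eta\downarrow0$, then $s\downarrow0$, and finally minimize over $w^*$.

In every dimension we have obtained $\limsup c_*(\beta)/(\beta^{1-p}\eps)\leq\kappa_i/h_i$ for each $i\geq1$. This completes the proof.\qed

\section{Time-dependent swarm gradient methods}\label{s:time}

As in \cite{BMV}, we consider solutions $\rho_t$ of \eqref{flow} whose cost is locally absolutely continuous in time and satisfies
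\begin{equation}\label{energy}
\frac{d}{dt}\,\U_{\beta_t}[\rho_t]=-\J[\rho_t]+\dot\beta_t\int U\rho_t\qquad\text{for a.e.\ }t .
\end{equation}
Positive classical solutions are of this kind. We do not study existence. A \emph{schedule} is a positive, nondecreasing and unbounded $C^1$ function $t\mapsto\beta_t$.

\begin{corollary}[Global optimization in every dimension]
In each of the following cases, every such solution satisfies $\int U\rho_t\to\min_MU$.
\begin{itemize}
\item[(i)] Condition \eqref{S} holds, every $\beta$ is regular (which is automatic if $d\geq2$), and the schedule is chosen suitably in terms of $M$, $U$ and $\varphi$.
\item[(ii)] The assumptions of Theorem \ref{t:EK} hold, and the schedule satisfies $\beta_t=O(t^{1/\Gamma})$, where
\[
\Gamma=\frac m{1-m}+\frac{(d-2)_+}{d+2}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We use the Lyapunov argument of \cite{Miclo,BMV}, applied to the cost divided by $\beta_t$. The function $F(t)=\U_{\beta_t}[\rho_t]/\beta_t$ dominates $\int U\rho_t\geq0$. By \eqref{energy},
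\[
\dot F=-\frac{\J}{\beta_t}-\frac{\dot\beta_t}{\beta_t^2}\int\varphi(\rho_t)\leq-\frac\J{\beta_t}.
\]
If $F$ does not tend to $0$, then $F\geq2a$ for some $a\in(0,1]$. By \eqref{gap}, $\I[\rho_t]\geq a\beta_t$ for large $t$. Apply \eqref{FI}, with $\Omega=\Omega_d$ in case (i) and $\Omega(s)=s$ in case (ii). In both cases $\Omega(as)\geq a\Omega(s)$, so for large $t$
\[
\dot F\leq-a\,c(\beta_t)\,\Omega(\beta_t)/\beta_t .
\]
This contradicts $F\geq0$ as soon as the time integral of the right-hand side diverges. In case (i), it diverges for any schedule that pauses long enough at each positive integer value. In case (ii), Theorem \ref{t:EK} allows us to take $c(\beta_t)\geq c/(t\ln t)$ for large $t$, so it diverges again.
\end{proof}

On the circle and under (C), the schedule $t^{(1-2m)/(3(2-m))}$ of \cite[Theorem 4]{BMV} may thus be replaced by $t^{(1-m)/m}$. The sharpness in Theorem \ref{t:EK} concerns the functional inequality. We do not claim that these schedules are the fastest possible.

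\end{document}
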